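\documentclass[10pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{A.}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}

\title{\LARGE \bf Which Averages of the Past Make Fictitious Play Learn?\\ A Threshold at Three Players and a L\'evy Criterion for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fictitious Play (FP) and its large-game variant, Empirical Centroid FP (ECFP), learn equilibria in identical interests games under any vanishing, non-summable step sizes and any vanishing best-response errors. Up to a change of clock, all such step sizes weight the past by the same exponential kernel. We ask which other kernels may be used, and find that the answer changes between two and three players. For each $n\geq 3$, a kernel guarantees robust learning in all $n$-player identical interests games if and only if it is nonincreasing, and strictly decreasing wherever it is positive. Two-player identical interests games and zero-sum games are instead governed by whether the phase of the kernel's Fourier transform is matched by the exponent of a L\'evy process. For kernels of bounded variation, strict best-response cycles of arbitrarily long period exist exactly when there is no match. A sufficiently regular match yields a Lyapunov functional and robust learning. In particular, averaging of order $\beta$ is robust in two-player identical interests games exactly when $\beta\leq 2$, and with three or more players exactly when $\beta\leq 1$.
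\end{abstract}

\section{Introduction}
A belief-based learning algorithm has two parts: a rule that summarizes past play in a forecast, and a rule that responds to the forecast. In Fictitious Play (FP) \cite{Brown} the forecast is the time average and the response is a best response. FP learns equilibria in two-player zero-sum games \cite{Robinson} and in identical interests games \cite{MS}. Empirical Centroid FP (ECFP) \cite{ECFP} adapts the algorithm to large games by pooling the forecasts within classes of interchangeable players.

Implementations seldom follow either rule exactly, which has led to the study of robustness. Building on \cite{BHS}, Leslie and Collins \cite{LC} showed that FP tolerates general step sizes and vanishing best-response errors. Swenson, Kar and Xavier \cite{SKX} proved the same for ECFP, and \cite{SKXL} treats a broad family of FP-type algorithms. One motive given in \cite{SKX} is the freedom to emphasize recent observations.

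That freedom is narrower than it appears. Every step-size recursion is an exponentially weighted average on a suitable clock, so all of these results concern a single way of forgetting. They do not cover a player who discards the older half of the record, uses a sliding window, forgets according to a power law, receives data with a proportional delay, or smooths the empirical distribution by averaging it again.

In this paper the past is weighted by an arbitrary probability density $k$, called the memory kernel. The main contributions are the following.\\
(i) For every $n\geq3$ we determine exactly which kernels preserve the learning theorem of \cite{SKX} in $n$-player games. They are the kernels that decrease strictly until they vanish. Every other kernel already fails in a three-player game.\\
(ii) For two-player identical interests games and for zero-sum games, we prove an alternative between best-response cycles and L\'evy exponents whose phase matches that of the kernel. It is exact for kernels of bounded variation.\\
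(iii) We turn a sufficiently regular matched exponent into a Lyapunov functional. As a result, some non-monotone kernels are robust in all two-player identical interests games, so the number three in (i) cannot be lowered.

The passage between discrete and continuous time follows the strategy of \cite{BHS,LC,SKX}, although here the state is a whole history. Our use of stratification is inspired by the chain rules of tame optimization \cite{DDKL}. Those concern absolutely continuous curves, whereas our forecasts need only be continuous. Matched exponents are relatives of the Popov and Zames--Falb multipliers of absolute stability theory \cite{ZF}, and duality has been used there to construct destabilizing nonlinearities in high dimension \cite{KS}. In our problem the nonlinearity must be the best response of a finite game, and the condition is an equality of phases. Dissipativity has also given sufficient conditions for learning in population games with dynamic payoffs \cite{MCH,JM}. Those works do not classify averaging rules.

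Section \ref{sec_prelim} fixes notation. Section \ref{sec_main} defines the algorithm and states the main results. Section \ref{sec_limit} reduces the problem to continuous time. Section \ref{sec_conv} constructs Lyapunov functionals, and Section \ref{sec_cycles} studies non-convergent play. Section \ref{sec_proofs} assembles the proofs, and Section \ref{sec_concl} concludes.

\section{Preliminaries}
\label{sec_prelim}
\subsection{Game Theoretic Preliminaries}
A game has players $N=\{1,\ldots,n\}$, finite action sets $Y_i$, and multilinear expected utilities $U_i$ on $\Delta^n=\prod_i\Delta(Y_i)$. It has \emph{identical interests} if all $U_i$ equal one function $U$. It is \emph{zero-sum} if $n=2$ and $U_1=-U_2$. The set of Nash equilibria is denoted by $NE$. We view $\Delta^n$ as a subset of $\R^J$, where $J$ is the set of pairs $j=(i,y)$ with $y\in Y_i$, and we call the elements of $J$ actions.

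\subsection{Empirical Centroid Setup}
In an identical interests game, a partition of $N$ is \emph{permutation invariant} if members of a class have the same action set and exchanging the strategies of two of them never changes $U$. The \emph{centroid distribution} $\bar p$ of $p\in\Delta^n$ replaces each $p_i$ by the average over the class of $i$. The partition into singletons is always allowed and gives $\bar p=p$. In zero-sum games we use only this partition.

Define the payoff and the regret of the action $j=(i,y)$ by
\[
G_j(p):=U_i(y,\bar p_{-i}),\qquad r_j(p):=\max_{y'\in Y_i}G_{(i,y')}(p)-G_j(p)\geq 0 .
\]
We write $a\in BR^\epsilon(\bar p)$ if $\sum_{y}a_{(i,y)}r_{(i,y)}(p)\leq\epsilon$ for all $i$. The sets of mean-centric equilibria and symmetric Nash equilibria are
\[
MCE:=\{p\in\Delta^n: p\cdot r(p)=0\},\qquad SNE:=\{p\in NE:p=\bar p\}.
\]
For the singleton partition both equal $NE$.

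Under identical interests put $f(p):=U(\bar p)$. By Lemma \ref{l_centroid} in the appendix, $G=\nabla f$, and $p\in MCE$ implies $\bar p\in SNE$. With two players,
\begin{equation}
G(p)=Ap
\label{eq_A}
\end{equation}
for a matrix $A$. Under identical interests $A$ is symmetric and $p\cdot Ap=2f(p)$. In a zero-sum game $A$ is antisymmetric.

\subsection{Repeated Play}
Let $a(t)\in\Delta^n$ be the joint action in round $t\geq1$. As in \cite{LC,SKX}, it may be mixed. Time is measured by a \emph{clock} $\{\tau_t\}$.
\begin{assumption}
\label{a_clock}
The sequence $\{\tau_t\}$ is strictly increasing, $\tau_t\to\infty$, and $\tau_{t+1}-\tau_t\to0$.
\end{assumption}
A \emph{path} is a Borel map $\alpha:\R\to\Delta^n$, and paths that agree a.e.\ are identified. The path of a sequence $\{a(t)\}$ equals $a(1)$ on $(-\infty,\tau_1)$ and $a(t+1)$ on $[\tau_t,\tau_{t+1})$.

\section{ECFP with a Memory Kernel}
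\label{sec_main}
A \emph{kernel} is a probability density $k$ on $(0,\infty)$, extended by zero to $\R$. Monotonicity and variation of $k$ are understood up to modification on a null set. We write $\hat k(\omega)=\int e^{-i\omega u}k(u)\,du$. The \emph{forecast} of a path $\alpha$ is
\[
x(\sigma)=(k*\alpha)(\sigma)=\int_0^\infty k(u)\,\alpha(\sigma-u)\,du .
\]
For the path of $\{a(t)\}$, the empirical distribution is $q(t):=x(\tau_t)$, a weighted average of $a(1),\ldots,a(t)$. An \emph{ECFP process with kernel $k$} is a sequence satisfying
\[
a(t+1)\in BR^{\epsilon_t}(\bar q(t)),\qquad t\geq1,
\]
under A.\ref{a_clock} and the following assumption.
\begin{assumption}
\label{a_eps}
The errors satisfy $\epsilon_t\to0$.
\end{assumption}
The singleton partition gives FP. For $k(u)=e^{-u}$ we have $q(t+1)=q(t)+\gamma_t(a(t+1)-q(t))$ with $\gamma_t=1-e^{-(\tau_{t+1}-\tau_t)}$, which is the recursion of \cite{LC,SKX}. The ordinary time average corresponds to $\tau_t=\log t$.

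\begin{definition}
A kernel is \emph{robust} for a class of games if $d(q(t),MCE)\to0$ for every ECFP process with that kernel, in every game of the class and for every allowed partition. In that case also $d(\bar q(t),SNE)\to0$.
\end{definition}

Whenever we show that a kernel is not robust, the failure occurs for FP itself and on every clock. Most failures come from exact periodic orbits of the continuous-time dynamics.

\begin{definition}
A path $\alpha$ is a \emph{solution} if $\alpha(\sigma)\cdot r(x(\sigma))=0$ for a.e.\ $\sigma$. A \emph{cycle} is a periodic solution whose forecast never lies in $MCE$. A cycle is \emph{strict} if it is piecewise constant with pure values, has finitely many switching times per period, and there is $c>0$ such that every action not played at time $\sigma$ has regret at least $c$ times the distance from $\sigma$ to the nearest switching time.
\end{definition}

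Call $k$ \emph{forgetful} if it is nonincreasing on $(0,\infty)$ and strictly decreasing on $\{k>0\}$. Our first main result requires no boundedness, smoothness or moment assumption.

\begin{theorem}
\label{t_three}
Let $n\geq3$. A kernel is robust for $n$-player identical interests games if and only if it is forgetful. Moreover,\\
(i) a forgetful kernel is robust for identical interests games with any number of players;\\
(ii) if $k$ is not nonincreasing, then some symmetric three-player identical interests game has a cycle, which is strict if $k$ has bounded variation.
\end{theorem}

By A.\ref{a_eps}, changing $q(t)$ by $o(1)$ does not affect robustness. The theorem therefore applies to rules that are only asymptotically of kernel form, such as the following.
\begin{center}
\begin{tabular}{llll}
Forecast & Clock & Kernel & Robust for $n\geq3$\\ \hline
Average of the last half of the rounds & $\log t$ & $2e^{-u}1_{u<\log2}$ & yes\\
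Average of the last $\lceil\sqrt t\rceil$ rounds & $2\sqrt t$ & $1_{u<1}$ & no\\
Power-law forgetting, $\beta>0$ & any & $\beta(1+u)^{-1-\beta}$ & yes\\
Average of the running averages & $\log t$ & $ue^{-u}$ & no\\
Average up to round $\lceil e^{-d}t\rceil$, $d>0$ & $\log t$ & $e^{d-u}1_{u>d}$ & no
\end{tabular}
\end{center}

With two players, monotonicity is no longer the criterion. A \emph{L\'evy exponent} is a function
\begin{equation}
\psi(\omega)=\kappa+ic\omega+b\omega^2+\int\left(1-e^{-i\omega u}-i\omega u1_{|u|\leq1}\right)\mu(du),
\label{eq_levy}
\end{equation}
where $\kappa,b\geq0$, $c\in\R$, and $\mu$ is a nonnegative measure on $\R\setminus\{0\}$ with $\int\min(1,u^2)\,d\mu<\infty$. These are the characteristic exponents of L\'evy processes killed at rate $\kappa$.

\begin{definition}
A L\'evy exponent $\psi\not\equiv0$ is \emph{matched} to $k$ for two-player identical interests games if $\psi(\omega)\overline{\hat k(\omega)}\in i\R$ for all $\omega$. It is matched to $k$ for zero-sum games if $\psi(\omega)\overline{\hat k(\omega)}\in\R$ for all $\omega$.
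\end{definition}

In the first case, taking $\omega=0$ gives $\kappa=0$. A pure drift $ic\omega$ is never matched, because $k$ is neither even nor odd.

\begin{theorem}
\label{t_two}
Fix either the class of two-player identical interests games or the class of zero-sum games.\\
(i) If no exponent is matched to $k$, then for every sufficiently large $P$ some game in the class has a cycle of period $P$, and $k$ is not robust. If $k$ has bounded variation, the cycle is strict and $P$ is its least period.\\
(ii) Let $k$ have bounded variation and let $\psi$ be matched to $k$. If a game in the class has a strict cycle of least period $P$, then $\kappa=b=0$ and $\mu$ is a nonzero measure carried by $P\Z$.\\
Thus, for a kernel of bounded variation, strict cycles of arbitrarily long least period exist if and only if no exponent is matched.
\end{theorem}

The lattice case in (ii) has a familiar instance. If $k$ is symmetric about $d$, then $1-e^{-2i\omega d}$ is matched for identical interests, so strict cycles have period dividing $2d$. This parallels the period-two theorem for symmetric threshold networks \cite{GO}. Outside the lattice case a matched exponent excludes all strict cycles. With some regularity it gives learning.

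\begin{theorem}
\label{t_conv}
Fix one of the two classes in Theorem \ref{t_two}. Let $k$ be absolutely continuous on $(0,\infty)$ with $\int_0^\infty(1+u^2)|k'(u)|\,du<\infty$, and let $\hat k$ have no zeros. Suppose that a matched exponent has $b=0$ and $\int(|u|+u^2)\,d\mu<\infty$, and that either $\kappa>0$ or the support of $\mu$ contains $(0,\infty)$. Then $k$ is robust for the class.
\end{theorem}

Let $k_\beta$ be the density proportional to $u^{\beta-1}e^{-u}$, for $\beta>0$. On the clock $\log t$ and for integer $\beta$, it describes taking running averages $\beta$ times in succession, up to $o(1)$.

\begin{cor}
\label{c_gamma}
(i) For $n\geq3$, $k_\beta$ is robust for $n$-player identical interests games if and only if $\beta\leq1$.\\
(ii) It is robust for two-player identical interests games if and only if $\beta\leq2$.\\
(iii) For zero-sum games, $k_\beta$ is not robust when $\beta>1$, while every finite mixture of exponential densities is robust.
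\end{cor}

The proofs run as follows. Lemmas \ref{l_transfer} and \ref{l_lasalle} reduce learning to a question about paths. Lemmas \ref{l_forget} and \ref{l_lyap} supply the Lyapunov functionals. For the converse results we place the actions on a circle and look for play that rotates at constant speed; Lemma \ref{l_grid} converts such a rotation into a cycle of a finite game. With three players, a single linear constraint is the only obstacle to prescribing the payoffs seen along the rotation (Lemma \ref{l_cubic}). With two players the constraints are many, and L\'evy exponents are their Lagrange multipliers (Lemmas \ref{l_dual} and \ref{l_nocycle}). Lemma \ref{l_plateau} handles kernels with a flat part.

\section{Limit Sets of Discrete-Time Processes}
\label{sec_limit}
Give the set of paths the weak-$*$ topology of $L^\infty$. It is then compact and metrizable, and the shift $(S_\sigma\alpha)(s)=\alpha(\sigma+s)$ is jointly continuous. Translation is continuous in $L^1$, so all forecasts share one modulus of continuity. Hence convergence of paths implies locally uniform convergence of their forecasts.

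It follows that $\int_I\alpha\cdot r(x)\,d\sigma$ is continuous in $\alpha$ for each bounded interval $I$. The solutions therefore form a closed, shift-invariant set. Call $\alpha$ an \emph{asymptotic solution} if $\alpha(\sigma)\cdot r(x(\sigma))\to0$ as $\sigma\to\infty$ outside a null set. For such a path, every limit point of $S_\sigma\alpha$ as $\sigma\to\infty$ is a solution.

\begin{lemma}
\label{l_transfer}
The path of an ECFP process is an asymptotic solution. Conversely, given an asymptotic solution with forecast $x$ and any clock satisfying A.\ref{a_clock}, there is an ECFP process with $q(t)-x(\tau_t)\to0$.
\end{lemma}
\begin{proof}
The first claim follows from A.\ref{a_clock}, A.\ref{a_eps} and uniform continuity of $r\circ x$. For the second, let $a(t+1)$ be the mean of $\alpha$ on $[\tau_t,\tau_{t+1})$, and let $\alpha'$ be the resulting path. The difference $\alpha'-\alpha$ has integral zero on each of these intervals. Approximating $k$ in $L^1$ by continuous compactly supported functions gives $k*(\alpha'-\alpha)(\sigma)\to0$. Thus $q(t)-x(\sigma)\to0$ uniformly for $\sigma\in[\tau_t,\tau_{t+1}]$, and so $a(t+1)\cdot r(q(t))\to0$.
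\end{proof}

In particular, a kernel that admits a cycle is not robust.

Let $V$ be a continuous real function on the set of paths. Call a solution \emph{neutral} if $V(S_\sigma\alpha)$ is constant on $\R$. We say that $V$ is a \emph{Lyapunov functional} if\\
(a) $V(S_\sigma\alpha)$ is nondecreasing in $\sigma$ for every solution $\alpha$;\\
(b) the forecast of every neutral solution stays in $MCE$;\\
(c) $V$ takes finitely many values on neutral solutions.\\
The next lemma is a version for histories of \cite[Proposition 3.27]{BHS}.

\begin{lemma}
\label{l_lasalle}
If a Lyapunov functional exists, then every ECFP process satisfies $d(q(t),MCE)\to0$.
\end{lemma}
\begin{proof}
Let $\alpha$ be the path of the process and put $v(\sigma)=V(S_\sigma\alpha)$. Suppose $v$ does not converge. By (c), choose $\ell<\ell'$ strictly between its lower and upper limits, where $\ell$ is not the value of a neutral solution. There are $s_\nu<t_\nu$, both tending to infinity, with $v(s_\nu)=\ell'$, $v(t_\nu)=\ell$ and $v\geq\ell$ on $[s_\nu,t_\nu]$. We have $t_\nu-s_\nu\to\infty$, since otherwise a limit point of $S_{t_\nu}\alpha$ would violate (a).

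A limit point $\alpha'$ of $S_{t_\nu}\alpha$ therefore satisfies $V(\alpha')=\ell$ and $V(S_\sigma\alpha')\geq\ell$ for $\sigma\leq0$. By (a), equality holds for all $\sigma\leq0$. Any limit point of $S_\sigma\alpha'$ as $\sigma\to-\infty$ is then neutral with value $\ell$, a contradiction.

So $v$ converges, all limit points of $S_\sigma\alpha$ are neutral, and (b) gives the result.
\end{proof}

\section{Convergence in Continuous Time}
\label{sec_conv}
\subsection{Forgetful Kernels}
If $\alpha_j=0$ a.e.\ on $(\sigma,\sigma+d)$, then
\begin{equation}
x_j(\sigma+d)-x_j(\sigma)=\int_0^\infty\big(k(u+d)-k(u)\big)\alpha_j(\sigma-u)\,du .
\label{eq_forget}
\end{equation}
This is nonpositive when $k$ is nonincreasing. It is negative when $k$ is forgetful and $x_j(\sigma)>0$. Formally, then, $\frac{d}{d\sigma}f(x)=-\sum_jr_j\dot x_j\geq0$ along solutions. When $k$ is unbounded, $x$ need not be absolutely continuous, and the following lemma replaces the chain rule.

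\begin{lemma}
\label{l_chain}
Let $f$ be any polynomial on $\R^J$, and define the regrets $r$ from $G=\nabla f$.\\
(i) Let $x$ be a continuous curve in $\Delta^n$ such that each $x_j$ is nonincreasing on every interval where $r_j(x)>0$. Then $f(x)$ is nondecreasing.\\
(ii) $f$ takes finitely many values on $\{p\in\Delta^n:p\cdot r(p)=0\}$.
\end{lemma}
\begin{proof}
A semialgebraic set can be partitioned into finitely many connected embedded $C^1$ manifolds, on each of which a given semialgebraic map is $C^1$ of constant rank \cite[4.8]{DM}. We may thus partition $\Delta^n$ into finitely many such strata $\Sigma$, on each of which the sets $B=\{j:r_j(p)>0\}$ and $\{j:p_j>0\}$ are constant and the projection $p\mapsto p_B=(p_j)_{j\in B}$ has constant rank.

The coordinates of a vector $w$ tangent to $\Sigma$ sum to zero for each player. Hence
\begin{equation}
df(p)\,w=-\sum_{j\in B}r_j(p)\,w_j .
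\label{eq_df}
\end{equation}
The set in (ii) is a union of strata on which $p_B=0$. By \eqref{eq_df}, $f$ is constant on each of them. This proves (ii).

Fix $p^*\in\Sigma$. By the constant rank theorem there are coordinates $(\xi,\zeta)$ on $\Sigma$ near $p^*$ in which $p_B$ is an immersion of $\xi$ alone. By \eqref{eq_df}, $f$ also depends on $\xi$ alone. So, as $p,p'\to p^*$ within $\Sigma$,
\[
f(p')-f(p)=\sum_{j\in B}r_j(p^*)(p_j-p'_j)+o(\|p_B-p'_B\|).
\]
The coefficients are positive. Consequently, for $p,p'\in\Sigma$ near $p^*$,
\begin{equation}
p'_B\leq p_B\ \text{ coordinatewise}\quad\Longrightarrow\quad f(p')\geq f(p).
\label{eq_local}
\end{equation}

Now suppose $f(x(\sigma_1))<f(x(\sigma_0))$ with $\sigma_0<\sigma_1$. For each $\ell$ strictly between these values, let $s_\ell$ be the first time after $\sigma_0$ at which $f(x)=\ell$. Lower levels are reached later. Some stratum $\Sigma$ contains $x(s_\ell)$ for uncountably many $\ell$. The corresponding set of times contains one of its own accumulation points $s^*$; put $p^*=x(s^*)$.

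Near $s^*$ we have $r_j(x)>0$ for all $j\in B$, so $x_B$ is nonincreasing there. Two times $s_\ell<s_{\ell'}$ from our set, close to $s^*$, now contradict \eqref{eq_local}, since $\ell'<\ell$.
\end{proof}

\begin{lemma}
\label{l_forget}
In an identical interests game with a forgetful kernel, $V(\alpha)=f(x(0))$ is a Lyapunov functional.
\end{lemma}
\begin{proof}
Along a solution, $\alpha_j=0$ a.e.\ where $r_j(x)>0$. So \eqref{eq_forget} and Lemma \ref{l_chain}(i) give (a).

If $x(\sigma)\notin MCE$, there are $j$ and $\eta,d>0$ with $x_j(\sigma)>0$ and $r_j(x)>\eta$ on $[\sigma,\sigma+d]$. Along this piece of the curve, the polynomials $f$ and $f+\eta p_j$ have the same actions of positive regret. Applying Lemma \ref{l_chain}(i) to the latter, and then \eqref{eq_forget}, gives
\[
f(x(\sigma+d))-f(x(\sigma))\geq\eta\,\big(x_j(\sigma)-x_j(\sigma+d)\big)>0 .
\]
This proves (b). Property (c) follows from Lemma \ref{l_chain}(ii).
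\end{proof}

\subsection{Two-Player Games}
\begin{lemma}
\label{l_lyap}
Under the hypotheses of Theorem \ref{t_conv}, every game in the class has a Lyapunov functional.
\end{lemma}
\begin{proof}
Let $\bar\mu(s)=\mu((s,\infty))$ for $s>0$ and $\bar\mu(s)=-\mu((-\infty,s))$ for $s<0$. For a suitable $c'\in\R$ we can write $\psi=\kappa+i\omega\hat m$, where $m=c'\delta_0+\bar\mu(s)\,ds$. Let $dk$ be the distributional derivative of $k$ on $\R$, including its possible atom at $0$. The measures $|m|$, $|dk|$ and $k(u)\,du$ are finite and have finite first moments.

\emph{Step 1: a dissipation identity.} Let $\alpha$ be a solution. Its forecast is Lipschitz, with $\dot x=dk*\alpha$. With $A$ as in \eqref{eq_A}, put
\[
H(\sigma)=\max_{p\in\Delta^n}p\cdot Ax(\sigma),\qquad D(\sigma,u)=\alpha(\sigma-u)\cdot r(x(\sigma))\geq0 .
\]
For a.e.\ $\sigma$ we have $H(\sigma)=\alpha(\sigma)\cdot Ax(\sigma)$ and $D(\sigma,u)=(\alpha(\sigma)-\alpha(\sigma-u))\cdot Ax(\sigma)$. Also $\kappa H\geq0$: under identical interests $\kappa=0$, and in a zero-sum game $H$ is the duality gap.

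The function $s\mapsto H(s)-\alpha(\sigma)\cdot Ax(s)$ has a minimum at $s=\sigma$. Hence $\dot H=\alpha\cdot A\dot x$ a.e.; this envelope identity is standard for continuous-time FP \cite{Harris}. For $z_u(\sigma)=\int_0^u\alpha(\sigma-s)\,ds$, the product rule gives
\[
\tfrac{d}{d\sigma}(z_u\cdot Ax)=D(\sigma,u)+z_u\cdot A\dot x .
\]
Integrate over $[T_0,T_1]$ and then against $\mu$, which is legitimate since $z_u=O(|u|)$. Add $c'$ times the integrated envelope identity. With the notation
\[
Z=c'H+(\bar\mu*\alpha)\cdot Ax,\qquad E(s,s')=\alpha(s)\cdot A\alpha(s'),\qquad M=\kappa\,\delta_0\otimes k-m\otimes dk,
\]
we obtain
\begin{equation}
\int_{T_0}^{T_1}\Big(\kappa H+\int D(\sigma,u)\,\mu(du)\Big)d\sigma=Z(T_1)-Z(T_0)+\int\!\!\int_{T_0}^{T_1}E(\sigma-u,\sigma-v)\,d\sigma\,M(du,dv).
\label{eq_diss}
\end{equation}

\emph{Step 2: the last term is a boundary term.} Put $w=u-v$ and
\[
I(w)=\int_{T_0}^{T_1}E(\sigma-\tfrac w2,\sigma+\tfrac w2)\,d\sigma,\qquad
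B_{u,v}(T)=\int_{T-(u+v)/2}^{T}E(\sigma-\tfrac w2,\sigma+\tfrac w2)\,d\sigma .
\]
The inner integral in the last term of \eqref{eq_diss} equals $I(w)-B_{u,v}(T_1)+B_{u,v}(T_0)$. The image of $M$ under $(u,v)\mapsto w$ has Fourier transform $(\kappa+i\omega\hat m)\overline{\hat k}=\psi\overline{\hat k}$. Under identical interests this image is odd and $I$ is even. In a zero-sum game the image is even and $I$ is odd. In both cases $\int I(w)\,dM=0$.

Define, for every path,
\[
V(\alpha):=Z(0)-\int B_{u,v}(0)\,M(du,dv).
\]
Then the right side of \eqref{eq_diss} is $V(S_{T_1}\alpha)-V(S_{T_0}\alpha)$, which proves (a).

The term $Z(0)$ is continuous in $\alpha$. For the other term, $B_{0,0}=0$, and away from $(0,0)$ the image of $|M|$ under $w$ is absolutely continuous. Since $|M|$ has a finite first moment, this term equals $\iint E(s,s')Q(s,s')\,ds\,ds'$ for a fixed $Q\in L^1(\R^2)$. Approximating $Q$ by finite sums of product functions shows that it is weak-$*$ continuous. So $V$ is continuous.

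\emph{Step 3: neutral solutions.} Let $\alpha$ be neutral, so that the left side of \eqref{eq_diss} always vanishes. Let $J_0$ be the set of actions used on a set of times of positive measure.

Suppose the support of $\mu$ contains $(0,\infty)$. The integral $\int_{T_0}^{T_1}D(\sigma,u)\,d\sigma$ is continuous in $u$, so it vanishes for all $u>0$. Thus every action used with positive measure before time $\sigma$ has zero regret at $\sigma$. It follows that $x(\sigma)\in MCE$ for all $\sigma$, and that all of $J_0$ has zero regret for large $\sigma$.

Suppose instead that $\kappa>0$. Then the game is zero-sum and $H\equiv0$, so $x(\sigma)\in NE$ for all $\sigma$. Each action in $J_0$ lies in the support of some $x(\sigma)$. Equilibria of a zero-sum game are interchangeable, so all of $J_0$ has zero regret at all times. This proves (b) in both cases.

To prove (c), replace $\alpha$ by a limit point of $S_\sigma\alpha$ as $\sigma\to\infty$. This preserves the value of $V$. The new solution uses only actions in $J_0$, and these have zero regret at all times. For $j,j'\in J_0$ belonging to the same player, we get $k*\big((A\alpha)_j-(A\alpha)_{j'}\big)\equiv0$. By Wiener's theorem, convolution with $k$ is injective on $L^\infty(\R)$ when $\hat k$ has no zeros. So $(A\alpha)_j=(A\alpha)_{j'}$ a.e.

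Hence $E(s,s')$ does not depend on $s$, up to null sets. Being symmetric or antisymmetric, $E$ is a.e.\ constant, and the constant equals both $H(0)$ and $x(0)\cdot Ax(0)$. The value $V(\alpha)$ is therefore a fixed multiple of $x(0)\cdot Ax(0)$. This number is $0$ in a zero-sum game. Under identical interests it lies in $2f(MCE)$, which is finite by Lemma \ref{l_chain}(ii).
\end{proof}

\section{Non-Convergence in Continuous Time}
\label{sec_cycles}
\subsection{From Rotations to Finite Games}
Let $\T=\R/P\Z$ and $n\in\{2,3\}$. A \emph{circle game} is a smooth function $W:\T^n\to\R$ that is unchanged when all its arguments are rotated together. A player at $v$ whose opponents are at $s_2,\ldots,s_n$ receives $W(v,s_2,\ldots,s_n)$. We consider two types. Either $W$ is symmetric, which gives identical interests, or $n=2$ and $W$ is antisymmetric, which gives a zero-sum game. The \emph{profile} of $W$ is
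\[
\pi(v)=\int W(v,-u_2,\ldots,-u_n)\prod_{l=2}^nk(u_l)\,du_l .
\]
If everyone is at position $\sigma$ at time $\sigma$, then the forecast payoff of position $v$ is $\pi(v-\sigma)$. Say that $\pi$ is \emph{peaked} if $0$ is its unique maximizer on $\T$ and $\pi''(0)<0$.

\begin{lemma}
\label{l_grid}
Let $W_0,W_1$ be circle games of the same type, with profiles $\pi_0,\pi_1$. Suppose that $\pi_0$ is peaked and $\pi_1'(0)\neq0$. Then for some $\lambda$, the restriction of $W_0+\lambda W_1$ to a finite grid has a cycle of period $P$ in which all players use the same path. If $k$ has bounded variation, the cycle is strict and has least period $P$.
\end{lemma}
\begin{proof}
Use the grid $h\Z/P\Z$, where $P/h$ is a large integer. Let $\Theta$ be the set of $h$-periodic measurable functions $\theta:\R\to[0,1]$, with the weak-$*$ topology. Given $\theta$, let every player at time $\sigma\in[lh,(l+1)h)$ put weight $1-\theta(\sigma)$ on $lh$ and weight $\theta(\sigma)$ on $(l+1)h$. The mean displacement from position $\sigma$ is $e(\sigma)=h\theta(\sigma)-(\sigma-lh)$. It is $h$-periodic and $|e|\leq h$. Denote its average by $\bar e$.

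For $\iota=0,1$, let $\Pi_\iota(v,\sigma)$ be the payoff under $W_\iota$ of position $v\in\T$ against the forecast at time $\sigma$. All estimates below are as $h\to0$, uniformly in $\theta$. Since positions are displaced by at most $h$, we have $\Pi_\iota(\cdot,\sigma)=\pi_\iota(\cdot-\sigma)+O(h)$ in $C^2(\T)$. We need the finer estimate
\begin{equation}
\partial_v\Pi_\iota(v,\sigma)=\pi_\iota'(v-\sigma-\bar e)+o(h).
\label{eq_fine}
\end{equation}
By Taylor expansion, the left side equals
\[
\pi_\iota'(v-\sigma)+\sum_{l=2}^n\int\partial_1\partial_lW_\iota(v-\sigma,-u_2,\ldots,-u_n)\,e(\sigma-u_l)\prod_{l'}k(u_{l'})\,du_{l'}+O(h^2).
\]
For $\phi\in L^1(\R)$, averaging over translations in $[0,h]$ gives
\[
\Big|\int\phi(u)\big(e(\sigma-u)-\bar e\big)du\Big|\leq h\sup_{0\leq d\leq h}\|\phi(\cdot+d)-\phi\|_1 .
\]
This is $o(h)$ uniformly on compact subsets of $L^1$. So $e$ may be replaced by $\bar e$ at cost $o(h)$. Rotation invariance gives $\sum_{l\geq2}\partial_lW_\iota=-\partial_1W_\iota$, and \eqref{eq_fine} follows.

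Set $\lambda(\theta)=-\partial_v\Pi_0(0,0)/\partial_v\Pi_1(0,0)$. It is continuous in $\theta$, and it is $O(h)$. Put $\Pi=\Pi_0+\lambda(\theta)\Pi_1$ and $\rho=-\pi_0''(0)>0$. Since $\partial_v\Pi(0,0)=0$, \eqref{eq_fine} yields $\partial_v\Pi(v,\sigma)=\rho(\sigma-v)+o(h)$ for $|v|,|\sigma|\leq2h$. Hence, for $\sigma\in[0,h]$ and $l\in\{-1,0,1\}$,
\begin{equation}
\Pi((l+1)h,\sigma)-\Pi(lh,\sigma)=\rho h\big(\sigma-(l+\tfrac12)h\big)+o(h^2).
\label{eq_diff}
\end{equation}
So position $0$ beats $-h$, and $h$ beats $2h$. Because $\pi_0$ is peaked, $\Pi(\cdot,\sigma)$ is strictly concave on a fixed neighborhood of $0$ and is smaller than $\Pi(0,\sigma)$ outside it. Thus, for small $h$ and all $\sigma\in[0,h]$, every best response on the grid belongs to $\{0,h\}$.

Let $\delta_\theta(\sigma)=\Pi(h,\sigma)-\Pi(0,\sigma)$ on $[0,h]$. Assign to $\theta$ the set of $\theta'\in\Theta$ that equal $1$ a.e.\ on $\{\delta_\theta>0\}$ and $0$ a.e.\ on $\{\delta_\theta<0\}$. These sets are nonempty and convex. The correspondence has a closed graph, since $\theta\mapsto\delta_\theta$ is continuous into $C[0,h]$. As $\Theta$ is compact and convex, the Kakutani--Fan--Glicksberg theorem gives a fixed point $\theta$.

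In the game $W_0+\lambda(\theta)W_1$, the corresponding path is a best response a.e.\ on $[0,h]$. By rotation through multiples of $h$, it is a solution on $\R$. Each player's regret for playing the forecast itself is, uniformly in $\sigma$,
\[
\int k(u)\big(\pi_0(0)-\pi_0(-u)\big)du+O(h)>0 .
\]
So the solution is a cycle.

If $k$ has bounded variation, then $\dot x=dk*\alpha$ with $dk$ a finite measure. Comparing once more with the exact rotation gives $\partial_\sigma\partial_v\Pi=\rho+O(h)$ a.e.\ for $v,\sigma\in[0,h]$. Thus $\delta_\theta$ is Lipschitz and increases at rate at least $\rho h/2$. By \eqref{eq_diff} it changes sign in $(0,h)$. The players therefore switch from $0$ to $h$ at a single time, with regrets growing linearly on both sides. All other positions have regret bounded away from zero on $[0,h]$. The cycle is strict, and it visits each grid point once per period.
\end{proof}

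\subsection{Three Players}
\begin{lemma}
\label{l_cubic}
If $k$ is not nonincreasing on $(0,\infty)$, then the hypotheses of Lemma \ref{l_grid} hold for some $P$ and some symmetric three-player circle games.
\end{lemma}
\begin{proof}
The function $\hat k$ is the boundary value of a nonzero bounded analytic function on a half-plane. By the F.\ and M.\ Riesz theorem its zeros form a null set. So for almost every $P$, with $\omega=2\pi/P$, we have $\hat k(l\omega)\neq0$ for all $l\in\Z$. We use only such $P$.

\emph{Step 1: every real trigonometric polynomial $\pi$ on $\T$ satisfying}
\begin{equation}
\int k(u)\,\pi'(-u)\,du=0
\label{eq_constraint}
\end{equation}
\emph{is a profile.} Put $\chi_l(v)=e^{il\omega v}/\hat k(l\omega)$. Suppose $l_1+l_2+l_3=0$. Sum $e^{i\omega(l_1s_1+l_2s_2+l_3s_3)}$ over the six permutations of $(s_1,s_2,s_3)$, and divide by $2\hat k(l_1\omega)\hat k(l_2\omega)\hat k(l_3\omega)$. The result is a complex-valued symmetric circle game with profile $\chi_{l_1}+\chi_{l_2}+\chi_{l_3}$.

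Work modulo the linear span of these profiles. The triples $(0,0,0)$, $(l,-l,0)$ and $(l,1,-l-1)$ give in turn
\[
\chi_0\equiv0,\qquad\chi_{-l}\equiv-\chi_l,\qquad\chi_{l+1}\equiv\chi_l+\chi_1 .
\]
So $\chi_l\equiv l\chi_1$ for all $l$. If $\pi=\sum_l c_l\chi_l$, then \eqref{eq_constraint} says $\sum_l lc_l=0$, and hence $\pi\equiv0$. Taking real parts gives a real circle game with profile $\pi$.

\emph{Step 2: a peaked profile.} Write $\pi(v)=-F(-v)$, so that \eqref{eq_constraint} reads $\Lambda(F):=\int kF'=0$. On $(0,\infty)$ the kernel is not nonincreasing, by hypothesis. It is not nondecreasing either, being a density. So there are smooth functions $F_\pm\geq0$, compactly supported in $(0,\infty)$, with $\Lambda(F_-)<0<\Lambda(F_+)$. For large $P$, their $P$-periodic extensions satisfy the same inequalities and vanish near $0$.

Add a nonnegative multiple of one of them to $1-\cos\omega u$ so as to obtain $F$ with $\Lambda(F)=0$. This $F$ has a unique minimum on $\T$ at $0$, and $F''(0)>0$.

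The functionals $\Lambda$ and $F\mapsto F'(0)$ are continuous on $C^2(\T)$. They are linearly independent, since the second is nonzero while $F_+'(0)=0\neq\Lambda(F_+)$. By density they remain independent on trigonometric polynomials. We can therefore approximate $F$ in $C^2$ by trigonometric polynomials on which both vanish. A close approximant gives a peaked $\pi_0$. Independence also gives a trigonometric polynomial $\pi_1$ that satisfies \eqref{eq_constraint} and has $\pi_1'(0)\neq0$. By Step 1, both are profiles.
\end{proof}

\begin{lemma}
\label{l_plateau}
If $k$ is nonincreasing but not forgetful, then some three-player identical interests game, with the singleton partition, has an asymptotic solution whose forecast does not converge to $NE$.
\end{lemma}
\begin{proof}
The kernel equals a constant $k_0>0$ on some interval $(u_0,u_0+4s)$. Let $K(v)=\int_0^vk$, which is concave.

\emph{Step 1: a short excursion.} We claim that for each $\eta>0$ there is a function $d:\R\to[-\frac12,\frac12]$, compactly supported in $[0,\infty)$, such that
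\begin{equation}
|k*d|\leq\eta\ \text{ outside }[0,2s],\qquad (k*d)(s)\geq\tfrac12K(s)-\eta .
\label{eq_exc}
\end{equation}
First let $d=\frac12$ on $[0,s)$, and write $z=k*d$. Divide $[s,\infty)$ into intervals of small length $h$. On each, let $d=-\frac12$ if $z\geq0$ at its left endpoint, and $d=\frac12$ otherwise. The identity \eqref{eq_forget}, applied to $\frac12\pm d$, shows that $z$ is nonincreasing in the first case and nondecreasing in the second. On one interval $z$ changes by at most $K(h)$.

We have $z(s)=\frac12K(s)>0$. If $z$ stayed positive on $[s,2s]$, we would get $z(2s)=\frac12K(2s)-K(s)\leq0$. So $z$ vanishes by time $2s$, and $|z|\leq K(h)$ from then on.

Finally, multiply $d$ by the cutoff $\chi(\sigma)=\max(0,1-|\sigma|/T)$. Then
\[
|k*(\chi d)-\chi z|\leq\int k(u)\min(1,u/T)\,du\to0\quad\text{as }T\to\infty .
\]
Taking $h$ small and $T$ large proves the claim.

\emph{Step 2: the game.} Each player has actions $0$ and $1$, and we identify $p_i$ with the probability of action $1$. Let
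\[
U(p)=-(p_1-2sk_0)(p_2-\tfrac12)(p_3-\tfrac12).
\]
Let $d_\nu$ satisfy \eqref{eq_exc} with $\eta=1/\nu$. Players $2$ and $3$ both play $\frac12+\sum_\nu d_\nu(\sigma-T_\nu)$. Player $1$ plays action $1$ on the intervals $(T_\nu-u_0-2s,T_\nu-u_0)$ and action $0$ otherwise. Choose the times $T_\nu$ so far apart that the episodes are disjoint and, from the start of episode $\nu$ onward, all earlier episodes together contribute at most $1/\nu$ to the forecasts.

Write $z=x_2-\frac12=x_3-\frac12$. Outside the windows $[T_\nu,T_\nu+2s]$ we have $z\to0$. Inside them $x_1\to2sk_0$, because the latest use of action $1$ lies entirely on the flat part of $k$. So the payoff difference $|x_1-2sk_0|\,|z|$ of players $2$ and $3$ tends to zero. Player $1$ prefers action $0$ by the margin $z^2$, and uses action $1$ only outside the windows. The path is therefore an asymptotic solution.

However, along the times $T_\nu+s$,
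\[
\liminf x\cdot r(x)\geq\liminf x_1z^2\geq\tfrac12sk_0K(s)^2>0 .\qedhere
\]
\end{proof}

\subsection{Two Players}
A two-player circle game has the form $W(v,s)=g(v-s)$. We say that $g$ has the \emph{right parity} if it is even in the identical interests case and odd in the zero-sum case. For bounded $g$ on $\R$ put
\[
F_g(u)=\int k(v)\,g(v-u)\,dv,
\]
so that the profile is $\pi(v)=F_g(-v)$. To the exponent \eqref{eq_levy} associate the functional
\[
\mathcal LF=-\kappa F(0)+cF'(0)+bF''(0)+\int\big(F(u)-F(0)-uF'(0)1_{|u|\leq1}\big)\mu(du).
\]
For $g(w)=e^{i\omega w}$ we find $\mathcal LF_g=-\psi(\omega)\overline{\hat k(\omega)}$. Taking real and imaginary parts, a nonzero $\psi$ is matched if and only if
\begin{equation}
\mathcal LF_g=0\quad\text{for every sinusoid $g$ of the right parity.}
\label{eq_match}
\end{equation}

\begin{lemma}
\label{l_dual}
If no exponent is matched to $k$, then for every sufficiently large $P$ the hypotheses of Lemma \ref{l_grid} hold for two-player circle games of the given class.
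\end{lemma}
\begin{proof}
Let $\mathcal G$ be the space of smooth compactly supported functions of the right parity, and let $\mathcal G_0=\{g\in\mathcal G:F_g'(0)=0\}$. For $g\in\mathcal G_0$, the function
\[
R_g(u)=\frac{1+u^2}{u^2}\big(F_g(0)-F_g(u)\big)
\]
extends continuously to the compact space $\R\cup\{\infty\}$. Its values at $0$ and $\infty$ are $-F_g''(0)/2$ and $F_g(0)$.

Suppose no $R_g$ is strictly positive. Separate the subspace $\{R_g\}$ from the open cone of strictly positive functions. The Hahn--Banach and Riesz representation theorems give a probability measure $\vartheta$ on $\R\cup\{\infty\}$ that annihilates every $R_g$. Set
\[
\kappa=\vartheta(\{\infty\}),\qquad b=\tfrac12\vartheta(\{0\}),\qquad\mu(du)=\frac{1+u^2}{u^2}\,\vartheta(du)\ \text{ on }\R\setminus\{0\}.
\]
Then $\mathcal LF_g=0$ on $\mathcal G_0$, whatever the value of $c$. Since $\mathcal G_0$ is the kernel of $g\mapsto F_g'(0)$, some choice of $c$ makes $\mathcal LF_g=0$ on all of $\mathcal G$. Multiplying sinusoids by expanding even cutoffs and using dominated convergence gives \eqref{eq_match}. The real part of $\psi$ is not identically zero, so $\psi$ is matched, a contradiction.

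Hence some $g_0\in\mathcal G_0$ has $R_{g_0}>0$. This means that $F_{g_0}''(0)<0$ and that, outside any neighborhood of $0$, the supremum of $F_{g_0}$ is less than $F_{g_0}(0)$. Since $k$ is not constant on $(0,\infty)$, there is also $g_1\in\mathcal G$ with $F_{g_1}'(0)=-\int kg_1'\neq0$.

Replace $g_0,g_1$ by their $P$-periodic extensions. As $P\to\infty$, this changes $F_{g_0}$ and $F_{g_1}$ by $o(1)$ in $C^2[-P/2,P/2]$, because the tail mass of $k$ tends to zero. Add an $o(1)$ multiple of $g_1$ to $g_0$ to restore $F_{g_0}'(0)=0$. For large $P$ the resulting profile is peaked.
\end{proof}

\begin{lemma}
\label{l_nocycle}
Assertion (ii) of Theorem \ref{t_two} holds.
\end{lemma}
\begin{proof}
Let $\alpha$ be a strict cycle of least period $P$. The function
\[
g(w)=\frac1P\int_0^P\alpha(\sigma+w)\cdot A\alpha(\sigma)\,d\sigma
\]
is continuous and periodic, and has the right parity. For $F=F_g$ we have
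\[
F(u)=\frac1P\int_0^P\alpha(\sigma-u)\cdot Ax(\sigma)\,d\sigma,\qquad
D(u):=F(0)-F(u)=\frac1P\int_0^P\alpha(\sigma-u)\cdot r(x(\sigma))\,d\sigma .
\]
By strictness, $D(u)>0$ for $u\notin P\Z$. Integrating over an interval of length $|u|$ adjacent to a switching time shows that $D(u)\geq c_0u^2$ for small $|u|$, with $c_0>0$.

The derivative $F'(u)=\frac1P\int_0^P\alpha(\sigma-u)\cdot A\dot x(\sigma)\,d\sigma$ is Lipschitz, since $\dot x$ is bounded and $\alpha$ has finitely many jumps per period. As $F$ is maximal at $0$, we have $F'(0)=0$.

Let $F_\eta$ be the convolution of $F$ with the even density $\eta^{-2}\max(0,\eta-|u|)$. It is $C^2$, and so it is the $C^2$ limit of its Fej\'er means. Each of these is $F_{\tilde g}$ for a trigonometric polynomial $\tilde g$ of the right parity. By \eqref{eq_match}, $\mathcal LF_\eta=0$.

As $\eta\to0$ we have $F_\eta\to F$ in $C^1$, the functions $F_\eta''$ are uniformly bounded, and
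\[
F_\eta''(0)=-\eta^{-2}\big(D(\eta)+D(-\eta)\big)\leq-2c_0 .
\]
Dominated convergence now gives
\[
\kappa F(0)+2bc_0+\int D\,d\mu\leq0 .
\]
Under identical interests $\kappa=0$. In the zero-sum case $g$ is odd, so $F$ has mean zero, and $F(0)$ equals the mean of $D$, which is positive. In both cases $\kappa=b=0$ and $\mu$ is carried by $P\Z$. Finally $\mu\neq0$, since a pure drift is not matched.
\end{proof}

\section{Proofs of the Main Results}
\label{sec_proofs}
\subsection{Proof of Theorems \ref{t_three}--\ref{t_conv}}
Assertion (i) of Theorem \ref{t_three} follows from Lemmas \ref{l_lasalle} and \ref{l_forget}. Assertion (ii) follows from Lemmas \ref{l_grid} and \ref{l_cubic}. If $k$ is not forgetful, then either (ii) or Lemma \ref{l_plateau} applies, and Lemma \ref{l_transfer} gives a three-player FP process that does not converge to $NE$. For $n>3$, add players who have no effect on the utility.

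Theorem \ref{t_two} follows from Lemmas \ref{l_transfer}, \ref{l_grid}, \ref{l_dual} and \ref{l_nocycle}. For its last sentence, note that a fixed nonzero measure on $\R\setminus\{0\}$ is carried by $P\Z$ only for a bounded set of $P$. Theorem \ref{t_conv} follows from Lemmas \ref{l_lasalle} and \ref{l_lyap}.

\subsection{Proof of Corollary \ref{c_gamma}}
The kernel $k_\beta$ is forgetful exactly when $\beta\leq1$. This gives (i), and it gives robustness in (ii) for $\beta\leq1$. Recall that $\hat k_\beta(\omega)=(1+i\omega)^{-\beta}$.

\emph{Robustness for $1<\beta\leq2$.} Put $\delta=\beta-1$ and
\[
\psi=i\omega\hat m,\qquad\hat m(\omega)=\frac{(1-i\omega)^\delta}{1+i\omega},\qquad\text{so that}\quad\psi\overline{\hat k_\beta}=\frac{i\omega}{1+\omega^2}\in i\R .
\]
If $\delta=1$, then $m=2k_1-\delta_0$. If $\delta<1$, use the formula
\[
(1+z)^\delta=1+\int_0^\infty(1-e^{-zv})\phi(v)\,dv,\qquad\phi(v)=\frac{\delta\,v^{-1-\delta}e^{-v}}{\Gamma(1-\delta)} .
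\]
It gives $m=k_1+\int_0^\infty\big(k_1-k_1(\cdot+v)\big)\phi(v)\,dv$ in $L^1$, that is,
\[
m(u)=2^\delta e^{-u}\quad(u>0),\qquad m(u)=-\int_0^\infty e^{-w}\phi(w+|u|)\,dw\quad(u<0).
\]
In both cases, on each open half-line $m$ is nonincreasing and integrable, with an exponentially small tail. So $\psi$ is a L\'evy exponent with $b=0$ and $\mu=-dm$ off the origin. This $\mu$ has the required moments, and it has a positive density on $(0,\infty)$. Theorem \ref{t_conv} applies.

\emph{Failure above the thresholds.} Let $\beta>2$ in the identical interests case, or $\beta>1$ in the zero-sum case. A matched exponent would have the form $\psi=R\zeta$, with $R$ real and continuous. Here $\zeta(\omega)=ie^{-i\beta\arctan\omega}$ in the first case and $\zeta(\omega)=e^{-i\beta\arctan\omega}$ in the second.

In either case $\operatorname{Re}\zeta$ changes sign at some $\omega_0>0$. From $\operatorname{Re}\psi(\omega_0)=0$ we get $\kappa=b=0$, and $\mu$ is a nonzero measure on $(2\pi/\omega_0)\Z$. Thus $\psi=ic'\omega+\int(1-e^{-i\omega u})\,d\mu$, and $\operatorname{Re}\psi>0$ on a punctured neighborhood of $\omega_0$. So $R$ changes sign at $\omega_0$. This forces $\psi(\omega_0)=0$, hence $c'=0$, and $\psi$ has period $\omega_0$.

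Take $\omega>0$ with $\psi(\omega)\neq0$. The numbers $\beta\arctan(\omega+l\omega_0)$, $l\geq0$, must then be congruent modulo $\pi$. This is impossible, since they are strictly increasing and bounded. Theorem \ref{t_two}(i) applies.

\emph{Mixtures of exponentials.} With $s=i\omega$, write $\hat k=\sum_l w_l\lambda_l/(\lambda_l+s)$, where the $w_l$ are positive and the rates $\lambda_l>0$ are distinct. As a function of real $s$ it decreases between its poles. Its zeros $-z_l$ are therefore real and interlace the poles, and $1/\hat k$ has negative residues there. Hence
\[
\frac1{\hat k}=1+\frac{s}{k(0+)}+\sum_lc_l\frac{s}{s+z_l},\qquad c_l,z_l>0 .
\]
So $\psi=1/\overline{\hat k}$ is a L\'evy exponent with $\kappa=1$ and $b=0$, and its measure $\mu$ is finite with exponential tails. It is matched for zero-sum games, and Theorem \ref{t_conv} applies.

\section{Conclusions}
\label{sec_concl}
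Step-size robustness is the exponential case of a broader question about how the past may be weighted. For identical interests games with three or more players, that question now has a complete answer: the kernel must decrease strictly until it vanishes. Two-player games obey a different criterion, expressed by L\'evy exponents. Averaging twice, for example, is robust in every two-player identical interests game and produces a cycle in a three-player one.

Two matters remain open. First, with two players our criterion is exact for long strict cycles, but robustness itself is not decided for every kernel that has a matched exponent, since Theorem \ref{t_conv} needs additional hypotheses. Second, our cycles are exact in continuous time and are followed in discrete time with vanishing errors. We do not claim that they are attracting, or that the discrete-time failures persist when $\epsilon_t\equiv0$.

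\section*{Appendix}
The following facts are essentially those of the appendix of \cite{SKX}.
\begin{lemma}
\label{l_centroid}
In an identical interests game with a permutation-invariant partition, $G=\nabla f$, and $p\in MCE$ implies $\bar p\in SNE$.
\end{lemma}
\begin{proof}
Let $C$ be the class of player $i$. By permutation invariance, $G_{(l,y)}(p)=U(y,\bar p_{-l})$ is the same for all $l\in C$. The chain rule gives
\[
\frac{\partial f}{\partial p_{(i,y)}}=\frac1{|C|}\sum_{l\in C}U(y,\bar p_{-l})=G_{(i,y)}(p).
\]
Regrets also agree within a class, and $r(\bar p)=r(p)$. So $\bar p\cdot r(\bar p)=p\cdot r(p)$. If this is zero, then $\bar p$ is a Nash equilibrium.
\end{proof}

\end{document}
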